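# Which matrices force the finite-step realizability of the joint spectral radius? A converse to the rank-one theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Huang, Liu and Xiao proved that a pair of matrices has the spectral finiteness property whenever one member has rank 1. We determine all matrices that force finiteness in this way. For a real $d\times d$ matrix $B$, every real pair $\{A,B\}$ has the finiteness property if and only if
$$\operatorname{rank}B\le 1,\qquad\text{or } B \text{ is scalar},\qquad\text{or } d=2 \text{ and } \det B<0 .$$
Over the complex field only the first two cases remain. Every other $B$ belongs to a counterexample in which $A$ has any prescribed rank from $2$ to $d$. We also decide when the rank-one theorem survives perturbation. Let $d\ge3$, let $R$ have rank 1, and let the joint spectral radius of $\{R,B\}$ exceed $\rho(B)$. Then all nearby pairs have the finiteness property if and only if exactly one of the products $B^nR$ is optimal.

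## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $2\le d<\infty$, and let $\|\cdot\|$ denote the Euclidean norm and its operator norm. The *joint spectral radius* of $A,B\in\mathbb F^{d\times d}$, due to G.-C. Rota and G. Strang [20], is
$$\rho(A,B)=\lim_{n\to\infty}\ \max_{S_1,\dots,S_n\in\{A,B\}}\|S_1\cdots S_n\|^{1/n}.$$
The switched system generated by the pair is absolutely stable exactly when $\rho(A,B)<1$. The link with the ordinary spectral radius $\rho(\cdot)$ was established in [2].

**Berger–Wang Formula 1.1.** $\displaystyle \rho(A,B)=\sup_{n\ge1}\ \max_{S_1,\dots,S_n\in\{A,B\}}\rho(S_1\cdots S_n)^{1/n}.$

The pair has the *finiteness property* if this supremum is attained. It is *periodically switched stable* if every product has spectral radius less than 1. Up to scaling, the pairs without the finiteness property are thus the periodically switched stable pairs that are not absolutely stable.

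J. Lagarias and Y. Wang [13] conjectured that the finiteness property always holds. This was refuted by T. Bousch and J. Mairesse [4], and further counterexamples were given in [3, 12, 8, 19]. O. Jenkinson and M. Pollicott [11] found an open set of real $2\times2$ pairs that become counterexamples when one member is suitably rescaled. P. Laskawiec [14] and R. Gao [6] proved that the optimal switching is Sturmian for large classes of real $2\times2$ pairs. A recent counterexample of Li consists of binary matrices; see the account in [21].

In the positive direction, X. Dai, Y. Huang, J. Liu and M. Xiao [5] proved the finiteness property for real pairs with a member of rank 1; see also [15]. In the form given by I. D. Morris [18, Corollary 1.4], valid over both fields, their theorem says that if $\operatorname{rank}R=1$, then
$$\rho(R,B)=\rho(B)\qquad\text{or}\qquad \rho(R,B)=\rho(B^nR)^{1/(n+1)}\ \text{ for some } n\ge0. \tag{1.1}$$
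This criterion places no condition at all on the second matrix. That suggests the following question, which we have not found in the literature.

**Problem 1.2.** For which $B\in\mathbb F^{d\times d}$ does $\{A,B\}$ have the finiteness property for every $A\in\mathbb F^{d\times d}$?

The known counterexamples exclude certain matrices, such as the real $2\times2$ matrices with distinct positive eigenvalues. A full answer must also handle projections, nilpotent matrices, reflections and arbitrary complex spectra. Our main result is the following.

**Theorem 1.3.** *For $B\in\mathbb F^{d\times d}$ the following are equivalent.*

1. *The pair $\{A,B\}$ has the finiteness property for every $A\in\mathbb F^{d\times d}$.*
2. *Either $\operatorname{rank}B\le1$, or $B$ is a multiple of the identity, or $\mathbb F=\mathbb R$, $d=2$ and $\det B<0$.*

*If (2) fails, then for every $k\in\{2,\dots,d\}$ there is an $A$ of rank $k$ such that $\{A,B\}$ lacks the finiteness property.*

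The implication (2)⇒(1) follows from (1.1) and [14, Theorem 1.10]. The new part is the converse. Under an additional hypothesis, the Jordan form of $A$ can also be prescribed, up to a scalar factor.

**Theorem 1.4.** *Let $A_0,B\in\mathbb F^{d\times d}$. Suppose that the minimal polynomial of $B$ has degree at least $5$ and that $\operatorname{rank}(A_0-\lambda I)\ge2$ for all $\lambda\in\mathbb F$. Then $\{tQA_0Q^{-1},B\}$ lacks the finiteness property for some $t>0$ and $Q\in \mathrm{GL}_d(\mathbb F)$.*

Our counterexamples are small perturbations of the rank-one pairs of [5], and the method also shows when the theorem of [5] is robust. Call $n\ge0$ an *optimal exponent* of $(R,B)$ if the second equality in (1.1) holds.

**Theorem 1.5.** *Let $R,B\in\mathbb F^{d\times d}$ with $\operatorname{rank}R=1$ and $\rho(R,B)>\rho(B)$.*

1. *If $p$ is the only optimal exponent, then $\rho(A',B')=\rho(B'^pA')^{1/(p+1)}$ for all $(A',B')$ near $(R,B)$.*
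2. *Suppose that there are at least two optimal exponents, and that either $d\ge3$, or $\mathbb F=\mathbb R$, $d=2$ and $\det B\ge0$. Then $(R,B)$ is a limit of pairs over $\mathbb F$ without the finiteness property.*

Part (1) is an elementary perturbation argument in the spirit of Morris [17]. The substance is in part (2).

Obtaining Sturmian optimizers from an exchange inequality is an idea of [4, 3, 8], and tuning a weight by convexity appears in [19]. A similar mechanism occurs in one-dimensional lattice models [1]. What we add is an exchange inequality for nearly rank-one matrices of any size that needs no invariant cone. Over $\mathbb C$, the sign in this inequality becomes a phase, which may drift along a word. We cancel the drift along the Sturmian words of one slope and show that these words suffice.

Section 2 contains the proofs, Section 3 gives examples, and Section 4 records what remains open.

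## 2. Failure of the finiteness property near rank-one pairs

We first prove an instability theorem, from which all our counterexamples follow. Put
$$\Omega=\{z\in\mathbb C\setminus\{0\}:|\arg z|<\pi/18\}.$$
Let $B\in\mathbb F^{d\times d}$, let $U\in\mathbb F^{d\times2}$ have columns $u,u'$, and let $V\in\mathbb F^{2\times d}$ have rows $v,v'$. Write $c_n=vB^nu$. We call $(B,U,V)$ a *tied triple* if $\rho(B)<1$ and there are integers $0\le p<q$ such that:

- **(T1)** $|c_p|=|c_q|=1$, and $|c_n|<1$ for all other $n\ge0$.
- **(T2)** For $\Gamma_0=VB^pU/c_p$ and $\Gamma_1=VB^qU/c_q$, the numbers $g_0=\det\Gamma_0$, $g_1=\det\Gamma_1$ and $h=\det(\Gamma_0-\Gamma_1)$ lie in $\Omega$.

In particular $U$ and $V$ have rank 2. Over $\mathbb R$, (T2) says that the three determinants are positive.

**Theorem 2.1.** *Let $(B,U,V)$ be a tied triple, let $H\colon\mathbb F\to\mathbb F^{d\times d}$ be continuous, and put*
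$$A(\delta)=uv+\delta\,u'v'+\delta^2H(\delta).$$
*For every small $r>0$ there are $\delta\in\mathbb F$ with $|\delta|=r^2$ and positive numbers $x,y=1+O(r)$ such that $\{yA(\delta),xB\}$ is periodically switched stable and has joint spectral radius $1$. Hence $\{(y/x)A(\delta),B\}$ lacks the finiteness property.*

We need three lemmas. Words are over $\{0,1\}$ and may be empty. A *factor* is a block of consecutive letters. We write $|w|$ for the length of $w$ and $|w|_z$ for the number of occurrences of $z$ in $w$. For matrices $L_0,L_1$, put $L_w=L_{w_1}\cdots L_{w_n}$ and $L_\emptyset=I$. The shift on $\Sigma=\{0,1\}^{\mathbb N}$ is $\sigma$.

Fix an irrational $\theta\in(0,1)$. Call $w$ *$\theta$-balanced* if $\big||z|_1-\theta|z|\big|<1$ for every factor $z$ of $w$. **All $O(\cdot)$ estimates below are uniform in the words involved.**

**Lemma 2.2** ([16, Proposition 2.1.3]). *Suppose a set of words is closed under taking factors and contains two words of equal length whose numbers of $1$'s differ by at least $2$. Then it contains $0w0$ and $1w1$ for some word $w$.*

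Let $P=e_1e_1^{\mathsf T}$, in any dimension. The next lemma is an expansion of the kind familiar from the avalanche principle [7].

**Lemma 2.3.** *Let $L_0,L_1$ have $(1,1)$ entry $1$ and satisfy $\|L_i-P\|\le r$, with $r$ small. Then $m(w):=(L_w)_{11}$ never vanishes. Let $\operatorname{row}(w)$ and $\operatorname{col}(w)$ be the first row and first column of $L_w/m(w)$.*

(a) *$L_w=m(w)(P+O(r))$ for nonempty $w$, and $m(ww')=m(w)m(w')(1+O(r))$ for all $w,w'$.*

(b) *For all words $\alpha_0,\alpha_1,w,\beta_0,\beta_1$,*
$$\frac{m(\alpha_0w\beta_0)\,m(\alpha_1w\beta_1)}{m(\alpha_0w\beta_1)\,m(\alpha_1w\beta_0)}
=1+\frac{\big(\operatorname{row}(\alpha_0)\wedge\operatorname{row}(\alpha_1)\big)\,(\wedge^2L_w)\,\big(\operatorname{col}(\beta_0)\wedge\operatorname{col}(\beta_1)\big)}{m(w)^2}\,(1+O(r)).$$

(c) *There is a continuous $\varphi\colon\Sigma\to\mathbb R$ with $\varphi=O(r)$ such that, for all $\mathbf i\in\Sigma$ and $n\ge1$,*
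$$\log|m(i_1\cdots i_n)|=\sum_{j=0}^{n-1}\varphi(\sigma^j\mathbf i)+O(r).$$

(d) *There is a number $\lambda=O(r)$ such that $m(w)=\exp(\lambda|w|+O(r))$ for all $\theta$-balanced $w$. It depends continuously on $L_0,L_1$, and it is real if they are.*

**Proof.** (a) Use the block product
$$\begin{bmatrix}1&b\\a&D\end{bmatrix}\begin{bmatrix}1&y\\z&Z\end{bmatrix}=\begin{bmatrix}1+bz&y+bZ\\a+Dz&ay+DZ\end{bmatrix},$$
where the factors are $L_i$ and $L_w/m(w)$, so that $\|a\|,\|b\|,\|D\|\le r$. Induction on $|w|$ gives $m(w)\ne0$ and $\|z\|\le2r$. Multiplying on the right instead gives $\|y\|\le2r$. A further induction gives $\|Z\|\le2r$ for nonempty $w$. Finally, $m(ww')=m(w)m(w')\operatorname{row}(w)\operatorname{col}(w')$.

(b) By (a), the numbers $Q_{ij}=\operatorname{row}(\alpha_i)L_w\operatorname{col}(\beta_j)$ equal $m(w)(1+O(r))$. The left side of (b) is $1+\det[Q_{ij}]/(Q_{01}Q_{10})$. Now apply the Cauchy–Binet formula.

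(c) For letters $i,j$ define, with the principal logarithm,
$$J(iwj)=\log\frac{m(w)\,m(iwj)}{m(wj)\,m(iw)}.$$
We have $\|\wedge^2L_i\|\le2r$, and $|m(w)|^2\ge2^{-|w|}$ by (a). So (b), with $\alpha_0=\beta_0=\emptyset$, $\alpha_1=i$ and $\beta_1=j$, gives $|J(z)|\le(4r)^{|z|}$ for $|z|\ge2$. Induction on $|w|$ and inclusion–exclusion give
$$m(w)=\exp\sum_{|z|\ge2}|w|_z\,J(z). \tag{2.1}$$
Take $\varphi(\mathbf i)=\operatorname{Re}\sum_{k\ge2}J(i_1\cdots i_k)$. The error in (c) comes from factors that start in the first $n$ positions and end after them. It is at most $\sum_{k\ge2}k(4r)^k$.

(d) Let $w$ be $\theta$-balanced, and let $s_j$ count the $1$'s among its first $j$ letters. The numbers $s_j-j\theta$, $0\le j\le|w|$, differ pairwise by less than 1. If $\xi$ is their maximum, then $s_j=\lfloor\xi+j\theta\rfloor$.

Consequently a word $z$ of length $n$ occurs in $w$ at position $j+1\le|w|-n+1$ exactly when $\xi+j\theta$ lies in a set $I_z\subset\mathbb R/\mathbb Z$ that depends only on $z$ and $\theta$. This set is a union of some of the $n+1$ half-open arcs cut out by $0,-\theta,\dots,-n\theta$.

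We now use Hecke's bounded remainder argument [9]. For such an arc $I=[-k\theta,-l\theta)$,
$$\mathbf 1_I(\xi)-|I|=\{\xi+l\theta\}-\{\xi+k\theta\},$$
where braces denote fractional parts. Sums of this expression along the rotation telescope and are bounded by $n$. Allowing for the last $n-1$ positions of $w$, we get
$$\big||w|_z-|w|\,|I_z|\big|\le n(n+1)+n\le2n^2\qquad(n\ge2).$$
By (2.1), the number $\lambda=\sum_{|z|\ge2}|I_z|J(z)$ satisfies (d), with error at most $\sum_{n\ge2}2n^2(8r)^n$. Its series converges uniformly, and its terms are real for real matrices. ∎

The following lemma is the core of the argument.

**Lemma 2.4.** *Let $G_0(\delta),G_1(\delta)$ be square matrices over $\mathbb F$, continuous in $\delta\in\mathbb F$, whose upper left $2\times2$ blocks are the matrices $\Gamma_0,\Gamma_1$ of (T2). Put $E=\operatorname{diag}(1,\varepsilon,\varepsilon^2,\dots,\varepsilon^2)$. For every small $r>0$ there are $\varepsilon\in\mathbb F$ with $|\varepsilon|=r$ and positive $t_0,t_1=1+O(r)$ such that the matrices $N_i=t_iEG_i(\varepsilon^2)E$ satisfy*
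$$\rho(N_0,N_1)=1,\qquad \|N_w\|\le1+O(r),\qquad \rho(N_w)<1$$
*for every nonempty word $w$.*

**Proof.** Let $|\varepsilon|=r$ and $M_i=EG_i(\varepsilon^2)E$. Order the standard basis of the exterior square so that $e_1\wedge e_2$ comes first. Then $\wedge^2E=\varepsilon(P+O(r))$. Hence both $M_i$ and
$$\widehat M_i=(\varepsilon^2g_i)^{-1}\wedge^2M_i$$
equal $P+O(r)$ and have $(1,1)$ entry 1. Lemma 2.3, with a constant multiple of $r$, applies to both pairs. Denote the resulting objects by $m,\varphi,\lambda$ and by $\widehat m,\widehat\lambda$.

**Step 1: the exchange inequality.** Let $b_i$ and $a_i$ be the $(1,2)$ and $(2,1)$ entries of $\Gamma_i$. Then $h=-(a_1-a_0)(b_1-b_0)\ne0$. By Lemma 2.3(a), for every word $\alpha$ the row $\operatorname{row}(\alpha i)$ is proportional to $(e_1^{\mathsf T}G_i+O(r))E$. Therefore
$$\operatorname{row}(\alpha i)=\big(1,\ \varepsilon(b_i+O(r)),\ O(r^2),\dots,O(r^2)\big),$$
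and so
$$\operatorname{row}(\alpha0)\wedge\operatorname{row}(\alpha'1)=\varepsilon(b_1-b_0)\big((e_1\wedge e_2)^{\mathsf T}+O(r)\big).$$
In the same way,
$$\operatorname{col}(0\beta)\wedge\operatorname{col}(1\beta')=\varepsilon(a_1-a_0)\big(e_1\wedge e_2+O(r)\big).$$
Lemma 2.3(b) now gives, for all words $\alpha,\alpha',w,\beta,\beta'$,
$$\frac{m(\alpha\,0w0\,\beta)\;m(\alpha'\,1w1\,\beta')}{m(\alpha\,0w1\,\beta')\;m(\alpha'\,1w0\,\beta)}=1-\omega(w)(1+O(r)), \tag{2.2}$$
where
$$\omega(w)=\varepsilon^2h\,(\varepsilon^2g_0)^{|w|_0}(\varepsilon^2g_1)^{|w|_1}\,\frac{\widehat m(w)}{m(w)^2}.$$
By Lemma 2.3(a), $\omega(w)$ is nonzero and is $O(r^2)$.

Write $\varepsilon=re^{\mathrm i\tau/2}$ and put
$$\Psi(\tau)=\tau+(1-\theta)\arg g_0+\theta\arg g_1+\operatorname{Im}(\widehat\lambda-2\lambda).$$
For $\theta$-balanced $w$, Lemma 2.3(d) gives, modulo $2\pi$,
$$\arg\omega(w)=|w|\,\Psi(\tau)+\tau+\arg h+(|w|_1-\theta|w|)(\arg g_1-\arg g_0)+O(r).$$
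We choose $\tau$ with $|\tau|<\pi/9$ and $\Psi(\tau)=0$. Over $\mathbb R$, take $\tau=0$. Over $\mathbb C$, such a $\tau$ exists because $\Psi$ is continuous and $\Psi(-\pi/9)<0<\Psi(\pi/9)$. This fixes $\varepsilon$, and now $|\arg\omega(w)|\le5\pi/18+O(r)$.

For small $r$ and $\theta$-balanced $w$, the right side of (2.2) is therefore $1-\omega'$, with $|\arg\omega'|\le\pi/3$ and $|\omega(w)|/2\le|\omega'|\le1/2$. Thus
$$|1-\omega'|^2\le1-|\omega'|+|\omega'|^2\le1-|\omega(w)|/4.$$
So for each $\theta$-balanced $w$ there is $\kappa(w)<1$ such that, for all $\alpha,\alpha',\beta,\beta'$,
$$|m(\alpha\,0w0\,\beta)\;m(\alpha'\,1w1\,\beta')|\le\kappa(w)\,|m(\alpha\,0w1\,\beta')\;m(\alpha'\,1w0\,\beta)|. \tag{2.3}$$

**Step 2: the weights.** Let $\nu$ range over the $\sigma$-invariant probability measures, and write $\nu[z]$ for the mass of the cylinder of $z$. Put
$$f(s)=\max_\nu\Big(\int\varphi\,d\nu+s(\nu[1]-\theta)\Big),\qquad s\in\mathbb R.$$
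This convex function differs from $\max\{(1-\theta)s,-\theta s\}$ by $O(r)$. So it has a minimum point $s_*$, and both $s_*$ and $f(s_*)$ are $O(r)$.

A measure attaining $f(s)$ has $\nu[1]\ge\theta$ if $s>s_*$, and $\nu[1]\le\theta$ if $s<s_*$. Take weak limits as $s\to s_*$ from both sides, and then a convex combination. This gives a measure $\nu_*$ attaining $f(s_*)$ with $\nu_*[1]=\theta$.

Define
$$t_i=\exp\big(s_*(i-\theta)-f(s_*)\big),\qquad \psi(\mathbf i)=\varphi(\mathbf i)+\log t_{i_1},\qquad \mu(w)=(N_w)_{11}.$$
Then $\max_\nu\int\psi\,d\nu=\int\psi\,d\nu_*=0$. By Lemma 2.3, both $\log|\mu(i_1\cdots i_n)|$ and $\log\|N_{i_1\cdots i_n}\|$ equal $\sum_{j<n}\psi(\sigma^j\mathbf i)+O(r)$.

For a continuous function, the largest Birkhoff average of length $n$ tends to the largest invariant integral (see [10]). Hence $\rho(N_0,N_1)=1$. By Lemma 2.3(a),
$$|\mu(w^j)|\ge\big((1-O(r))\,|\mu(w)|\big)^j .$$
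Letting $j\to\infty$ gives $|\mu(w)|\le1+O(r)$, and therefore $\|N_w\|\le1+O(r)$. Also, (2.3) holds for $\mu$, because the weights on its two sides agree.

**Step 3: no word is optimal.** Suppose $\rho(N_z)=1$ for a nonempty word $z$. The invariant measure $\nu_z$ on the orbit of $zzz\cdots$ then satisfies $\int\psi\,d\nu_z=0$. Put $\nu=(\nu_*+\nu_z)/2$ and $\mathcal L=\{w:\nu[w]>0\}$. The set $\mathcal L$ is closed under taking factors.

We claim that there is no $\theta$-balanced $w$ with both $0w0$ and $1w1$ in $\mathcal L$. Suppose there is one. The Birkhoff averages of $\psi$ converge $\nu$-almost everywhere to a nonpositive function with integral 0, hence to 0. The ergodic theorem therefore provides $c>0$ and, for all large $n$, words $W,W'$ of length $n$ such that:

- $|\mu(W)\mu(W')|=e^{-o(n)}$;
- $W$ contains $k=\lceil cn\rceil$ disjoint copies of $0w0$;
- $W'$ contains $k$ disjoint copies of $1w1$.

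Apply (2.3) at the first copy in each word. The tails $\beta,\beta'$ are swapped intact, so one new word contains $k-1$ disjoint copies of $0w0$ and the other contains $k-1$ of $1w1$. After $k$ exchanges we obtain
$$|\mu(W)\mu(W')|\le\kappa(w)^k(1+O(r))^2.$$
This contradicts the first property and proves the claim.

Next we show by induction on $n$ that all words of length $n$ in $\mathcal L$ are $\theta$-balanced. Assume this for smaller lengths. Apply Lemma 2.2 to the words of $\mathcal L$ of length at most $n$, and use the claim. It follows that the number of $1$'s in the words of length $n$ takes at most two consecutive values. Its $\nu_*$-average is $n\theta\notin\mathbb Z$, so those values are $\lfloor n\theta\rfloor$ and $\lceil n\theta\rceil$. This completes the induction.

All powers of $z$ lie in $\mathcal L$. Hence $j\,\big||z|_1-\theta|z|\big|<1$ for all $j$, which is impossible since $\theta$ is irrational. ∎

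**Proof of Theorem 2.1.** Let $\widetilde U=[\,U\ \ H(\delta)\,]$ and $\widetilde V=\begin{bmatrix}V\\ I_d\end{bmatrix}$. With $\delta=\varepsilon^2$ and $E$ of size $d+2$, we have $A(\delta)=\widetilde UE^2\widetilde V$. Apply Lemma 2.4 to
$$G_0=\widetilde VB^p\widetilde U/c_p,\qquad G_1=\widetilde VB^q\widetilde U/c_q.$$
Define positive $x,y=1+O(r)$ by $yx^p=t_0$ and $yx^q=t_1$, and put
$$K_n=yx^n\,E\widetilde VB^n\widetilde UE.$$
Then $K_p=c_pN_0$ and $K_q=c_qN_1$. Moreover
$$\|K_n\|\le yx^n\big(|c_n|+O(r)\|B^n\|\big).$$
Since $\|B^n\|$ decays exponentially, (T1) gives a constant $\gamma<1$ such that $\|K_n\|\le\gamma$ for all $n\ne p,q$ and all small $r$.

The powers of $xB$ have spectral radius less than 1 when $r$ is small. Any other product of the pair is, up to a cyclic permutation, a product of blocks $(xB)^n\,yA(\delta)$. It has the same spectral radius as the corresponding product of the $K_n$.

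If only $K_p$ and $K_q$ occur, this spectral radius is some $\rho(N_w)<1$. Otherwise, after another cyclic permutation and up to a scalar of modulus 1, the product splits into factors $K_nN_w$ with $n\ne p,q$. Each has norm at most $\gamma(1+O(r))<1$. So the pair is periodically switched stable.

Each $\rho(N_w)$ is the spectral radius of a product of the pair of length at least $|w|$, and $\sup_w\rho(N_w)^{1/|w|}=1$. By Formula 1.1 the joint spectral radius is 1. ∎

Two lemmas of linear algebra will supply tied triples.

**Lemma 2.5.** *Let $B\in\mathbb F^{d\times d}$, $U_0\in\mathbb F^{d\times2}$, $V_0\in\mathbb F^{2\times d}$ and $p\in\{0,1\}$. Suppose that $V_0B^pU_0$ and $V_0B^{p+1}U_0$ have determinant $1$ and are not proportional. If $p=1$, suppose also that $V_0U_0=0$. Then for large $s>0$ there is a tied triple $(B/s,U,V)$, with $VU=0$ if $p=1$.*

**Proof.** Multiplying $V_0$ on the left, we may assume $V_0B^pU_0=I$. Then $V_0B^{p+1}U_0$ is not scalar. After a change of basis of $\mathbb F^2$ it equals $\begin{bmatrix}0&1\\-1&a\end{bmatrix}$ for some $a$.

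Put $T=\begin{bmatrix}1&0\\s&1\end{bmatrix}$, $U=U_0T$ and $V=s^pT^{-1}V_0$. Then
$$V(B/s)^pU=I,\qquad V(B/s)^{p+1}U=\frac1s\begin{bmatrix}s&1\\as-s^2-1&a-s\end{bmatrix}.$$
So $c_p=c_{p+1}=1$, and $c_0=0$ if $p=1$. For $n\ge p+2$ and $s\ge1$ we have $|c_n|\le C(\|B\|/s)^{n-p-1}$, with $C$ independent of $n$ and $s$. The determinants in (T2) are $1$, $s^{-2}$ and $1-as^{-1}+s^{-2}$. All the requirements hold for large $s$. ∎

**Lemma 2.6.** *Let $X,Y\in\mathbb F^{n\times2}$ have rank $2$ and different images. Then there is $V\in\mathbb F^{2\times n}$ such that $VX$ and $VY$ have determinant $1$ and are not proportional.*

**Proof.** The rows $v$ for which $vX$ and $vY$ are independent form a Zariski open set. It is nonempty: take a basis $\xi,\xi'$ of $\mathbb F^2$ with $Y\xi\notin\operatorname{im}X$, and give $v$ the values $0,1,1$ on $X\xi,X\xi',Y\xi$. The subspace $\operatorname{im}X\cap\operatorname{im}Y$ has dimension at most 1, so we may also require that it meet $\ker v$ only in $0$.

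If $V$ has rows $v,v'$, then $\det VX=v'\zeta_X$, where
$$\zeta_X=(vXe_1)Xe_2-(vXe_2)Xe_1$$
is a nonzero vector in $\operatorname{im}X\cap\ker v$. Define $\zeta_Y$ likewise. These two vectors are independent by the choice of $v$. Choose $v'$ with $v'\zeta_X=v'\zeta_Y=1$. ∎

**Proof of Theorem 1.3.** Suppose that (2) fails. We first verify the hypothesis of Lemma 2.5 with $p=0$.

**Case I: $d=2$.** Here $B$ is invertible and not scalar, and $\det B>0$ if $\mathbb F=\mathbb R$. Rescale $B$ so that $\det B=1$, and take $U_0=V_0=I$.

**Case II: $d\ge3$.** The conditions $\operatorname{rank}BU_0=2$ and $\operatorname{rank}[U_0\ BU_0]\ge3$ are Zariski open in $U_0$. The first can be met because $\operatorname{rank}B\ge2$, and the second because $B$ is not scalar. So some $U_0$ meets both. Lemma 2.6, applied to $U_0$ and $BU_0$, gives $V_0$.

In both cases we obtain a tied triple $(B/s,U,V)$. Complete $u,u'$ to a basis by columns $u_3,\dots,u_d$, and $v,v'$ to a basis by rows $v_3,\dots,v_d$. Apply Theorem 2.1 with $H=\sum_{j=3}^ku_jv_j$. The matrix $A=s(y/x)A(\delta)$ has rank $k$, and $\{A,B\}$ lacks the finiteness property.

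Conversely, suppose (2) holds. The scalar case is immediate, and the rank-one case is (1.1). For real $2\times2$ matrices with $\det B<0$, we recall Laskawiec's symmetrization argument [14].

If two real $2\times2$ matrices have a commutator of positive determinant, a real similarity makes that commutator skew-symmetric. Both matrices are trace-orthogonal to it, so both become symmetric.

Let $Z=AB-BA$. If $\det Z=0$, the pair is triangularizable over $\mathbb C$. If $\det Z>0$, it is symmetrizable. In either case $\rho(A,B)=\max\{\rho(A),\rho(B)\}$.

If $\det Z<0$, the commutator $ZB$ of $AB$ and $B$ has positive determinant, so we may take $AB$ and $B$ symmetric. Then each $A^nB=B(A^{\mathsf T})^n$ is symmetric, and its norm equals its spectral radius. Splitting products cyclically into such blocks gives
$$\rho(A,B)=\max\Big\{\rho(A),\ \sup_{n\ge0}\rho(A^nB)^{1/(n+1)}\Big\}.$$
The terms of the supremum have upper limit at most $\rho(A)$, so the supremum is attained whenever it exceeds $\rho(A)$. ∎

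**Proof of Theorem 1.4.** Choose $z$ such that $z,Bz,\dots,B^4z$ are independent; in particular $d\ge5$. Consider the Zariski open conditions
$$\operatorname{rank}[U_0\ BU_0]=4,\qquad\operatorname{rank}[U_0\ B^2U_0]=4,\qquad\operatorname{rank}[U_0\ BU_0\ B^2U_0]\ge5.$$
Each holds for $U_0=[z\ B^2z]$ or for $U_0=[z\ Bz]$, so some $U_0$ satisfies all three. Apply Lemma 2.6 to $BU_0$ and $B^2U_0$ in the quotient $\mathbb F^d/\operatorname{im}U_0$, and then Lemma 2.5 with $p=1$. We obtain a tied triple $(B/s,U,V)$ with $VU=0$. In a suitable basis,
$$u=e_1,\qquad u'=e_2,\qquad v=e_d^{\mathsf T},\qquad v'=e_{d-1}^{\mathsf T}.$$

Next we find $z_1,z_2$ such that $z_1,z_2,A_0z_1,A_0z_2$ are independent. Choose $z_1$ outside the kernel and the image of $A_0-\lambda I$ for every eigenvalue $\lambda\in\mathbb F$. Let $\pi$ be the quotient map by $\operatorname{span}(z_1,A_0z_1)$.

If no $z_2$ works, then $\pi A_0\xi=\lambda(\xi)\pi\xi$ for a scalar $\lambda(\xi)$ whenever $\pi\xi\ne0$. Since $\operatorname{rank}\pi\ge2$, comparing $\xi$, $\xi'$ and $\xi+\xi'$ for independent $\pi\xi,\pi\xi'$ shows that $\lambda(\xi)$ is a constant $\lambda$. So $\operatorname{im}(A_0-\lambda I)\subset\operatorname{span}(z_1,A_0z_1)$. The rank hypothesis forces equality, contrary to the choice of $z_1$.

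Thus $A_0$ is similar to a matrix $A_1$ with $A_1e_d=e_1$ and $A_1e_{d-1}=e_2$. For $D=\operatorname{diag}(1,\dots,1,\delta,\delta^2)$ we have
$$\delta^2DA_1D^{-1}=e_1e_d^{\mathsf T}+\delta\,e_2e_{d-1}^{\mathsf T}+\delta^2H(\delta),$$
with $H$ polynomial. By Theorem 2.1, the pair $\{cDA_1D^{-1},B\}$ lacks the finiteness property for some $\delta\ne0$ and $c\ne0$. Replacing $c$ by $t=|c|$ changes the spectral radius of no product. ∎

**Proof of Theorem 1.5.** Normalize so that $\rho(R,B)=1$, and write $R=uv$. Then $\rho(B)<1$ and $\rho(B^nR)=|c_n|\le1$. The optimal exponents are those with $|c_n|=1$.

(1) Choose $0<\gamma<1$ with $|c_n|\le\gamma$ for $n\ne p$. Let $\Pi=RB^p/c_p$, which is a projection onto the line of $u$. Put
$$L=\gamma^{-1}\sup_n\|RB^n\|,\qquad \|\xi\|_*=\|\Pi\xi\|+L\|\xi-\Pi\xi\|.$$
Since $RB^n\Pi=c_n\Pi$ and $\operatorname{im}R=\operatorname{im}\Pi$, we have $\|RB^n\|_*\le\gamma$ for $n\ne p$.

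Rescale a nearby pair $(A',B')$ by a factor close to 1 so that $\rho(A'B'^p)=1$. In the definition of the norm, replace $\Pi$ by the nearby spectral projection of $A'B'^p$ for its simple leading eigenvalue. In the new norm $A'B'^p$ has norm 1. As $(A',B')\to(R,B)$, we have $A'B'^n\to RB^n$ uniformly in $n$, so all other $A'B'^n$ have norm less than 1. Together with $\rho(B')<1$, this shows that every product has spectral radius at most 1. Hence $\rho(A',B')=1$, as required.

(2) By Theorem 2.1 with $H=0$, it suffices to perturb $(B,u,v)$ arbitrarily little and then extend it to a tied triple.

Fix a small $\eta>0$. For $x=1-\eta$, the sequence $|c_n|x^n$ attains its maximum only at the least optimal exponent. For $x=1+\eta$, it does so only at the greatest one. Both facts persist under sufficiently small perturbations of $(B,u,v)$. Choose such a perturbation so that:

- no $c_n$ vanishes, and no three points $(n,\log|c_n|)$ are collinear;
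- $B$ is invertible, with $\det B>0$ if $d=2$;
- for every $j\ge1$, the rows $v,vB^j,\dots,vB^{(d-1)j}$ are independent.

Apart from the sign of $\det B$, these conditions exclude countably many real algebraic sets. The sets are proper, as is shown by $B=\operatorname{diag}(1,\dots,d)$ and $v=u^{\mathsf T}=(1,\dots,1)$. If $d=2$, the original $B$ is in the closure of $\{\det>0\}$. So the choice is possible.

A unique maximizing index is locally constant in $x$. Hence for some $x\in(1-\eta,1+\eta)$ the maximum is attained more than once. By the first condition it is attained at exactly two indices $p<q$. Replace $B$ by $xB$, and divide $u$ by this maximum, which is close to 1. Now (T1) holds.

Put $X=B^p/c_p$ and $Y=B^q/c_q$. Then
$$X-Y=X\big(I-(c_p/c_q)B^{q-p}\big)$$
is invertible, because $\rho(B)<1$.

**Case I: $d=2$, $\mathbb F=\mathbb R$.** The matrices $X$, $Y$ and $X-Y$ all have positive determinant. Any completion with $\det U\det V>0$ satisfies (T2).

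**Case II: $d\ge3$.** Choose $u'\ne0$ with $vXu'=vYu'=0$. The vectors $Xu'$ and $Yu'$ are independent. Otherwise $Xu'$ would be an eigenvector of $B^{q-p}$ annihilated by $v$, contrary to the third condition.

Choose $v'$ with $v'Xu'=v'Yu'=1$. Then $g_0=g_1=1$. For any $u',v'$ we have
$$h=-\big(v(X-Y)u'\big)\big(v'(X-Y)u\big).$$
A small change of $v'$ makes the second factor nonzero. The first factor is zero at present, and $v(X-Y)\ne0$, so a small change of $u'$ makes $h$ positive. Meanwhile $g_0$ and $g_1$ stay in $\Omega$. Thus (T2) holds. ∎

## 3. Illustrative examples

**Example 1.** Let
$$B=\begin{bmatrix}1&1/2\\-5/2&-1\end{bmatrix},\qquad U=V=I.$$
Since $B^2=-I/4$, the matrix $2B$ is similar to a quarter turn. We have $c_0=c_1=1$, $c_{n+2}=-c_n/4$ and $(g_0,g_1,h)=(1,1/4,5/4)$, so the triple is tied. For every small $\delta>0$ there is therefore a $t$ close to 1 such that $\{t\operatorname{diag}(1,\delta),B\}$ lacks the finiteness property. For $\delta=0$ the property holds for every $t$, by [5].

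**Example 2.** Every real pair containing $\operatorname{diag}(1,-1)$ has the finiteness property, but some complex pair containing it does not. In dimension three, each of
$$\operatorname{diag}(1,-1,0),\qquad\operatorname{diag}(1,1,-1),\qquad\operatorname{diag}(1,1,0)$$
belongs to a real counterexample whose other member is invertible.

**Example 3.** For $B=\operatorname{diag}(1,2\mathrm i)$ we have $(\operatorname{tr}B)^2/\det B=2+\frac32\mathrm i$. So no nonzero multiple of $B$ is similar to a real matrix. The counterexample that Theorem 1.3 provides for this $B$ cannot be obtained from a real $2\times2$ pair by similarity and rescaling.

**Example 4** (see [5, Example 5]). For $\epsilon>0$ let
$$B=\begin{bmatrix}1&\epsilon\\0&1\end{bmatrix},\qquad R=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.$$
Here $\rho(B^nR)=n\epsilon$, so $\rho(R,B)>1=\rho(B)$. Since $\log(n\epsilon)$ is strictly concave in $n$, there are two optimal exponents exactly when $(n\epsilon)^{n+2}=((n+1)\epsilon)^{n+1}$ for some $n\ge1$. By Theorem 1.5, the pair is a limit of real counterexamples if and only if
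$$\epsilon\in\left\{\frac{(n+1)^{n+1}}{n^{n+2}}:n\ge1\right\}=\left\{4,\ \frac{27}{16},\ \frac{256}{243},\ \frac{3125}{4096},\ \dots\right\}.$$

## 4. Concluding remarks

Theorem 1.3 answers Problem 1.2 in every dimension and over both fields. For $d\ge3$, no hypothesis on a single member of a pair can improve on the rank-one criterion of [5], apart from the trivial scalar case.

The two complementary theorems leave some cases open.

- Theorem 1.4 does not classify the pairs of Jordan forms that force finiteness, and we do not claim that the degree bound 5 is sharp. Some restriction is needed, since any two matrices with square zero have the finiteness property.
- Theorem 1.5 does not treat the case $\rho(R,B)=\rho(B)$, or complex $2\times2$ pairs with several optimal exponents.

Finally, our construction gives no arithmetic control of the matrix $A$. It therefore does not decide the version of Problem 1.2 in which $A$ is required to be rational.
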